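# Exact constants for robust uniform mean estimation: Huber versus adversarial contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira and Resende showed that trimmed means estimate all expectations in a function class from an $\varepsilon$-contaminated sample. Their error bound is a multiple of the expected supremum of the empirical process, plus one-dimensional moment terms. We determine the smallest possible multiple, for large samples and in the worst case over countable classes, with no restriction on the constant in the moment terms. Under adversarial contamination it is $1/(1-2\varepsilon)$. Under Huber contamination it is
$$\min\left\{\frac1{1-2\varepsilon},\ \frac{10+2\sqrt7}{9(1-\varepsilon)}\right\}.$$
In this sense the two models are equally hard exactly when $\varepsilon\le 2\sqrt7-5\approx0.29$, and the gap between them is unbounded as $\varepsilon\to1/2$. Above the threshold, every method that treats the functions separately is suboptimal in Huber's model. We also show that the factor $2$ lost in passing to vector-valued estimators is unavoidable for general norms at high confidence, even without contamination.

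## 1 Introduction

Let $\mathcal F$ be a class of real functions and let $X_1,\dots,X_n$ be independent with law $P$. The accuracy of sample means over the whole class is measured by
$$\mathsf{Emp}_n:=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(X_i)-Pf\Big|.$$
In high dimensions this *complexity term* can be far larger than the standard deviation of any single function. A robust method should keep its error close to $\mathsf{Emp}_n$ when a fraction $\varepsilon$ of the data is corrupted. This paper finds how close it can be.

There are two standard models for corruption. In Huber's model [1], outliers are drawn from an unknown distribution, independently of the clean data. In the adversarial model, they are chosen after the clean data have been inspected.

### 1.1 The bound for trimmed means

The trimmed mean $\widehat T_{n,k}(f)$ discards the $k$ lowest and $k$ highest observed values of $f$ and averages the others. Oliveira and Resende [2, Theorem 3.1] proved that, for a suitable $k$ and with high probability,
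$$\sup_{f\in\mathcal F}|\widehat T_{n,k}(f)-Pf|\le 3072\max\Big\{2,\frac1{1-2\varepsilon}\Big\}\,\mathsf{Emp}_n+\text{moment terms}\tag{1}$$
under adversarial contamination. They deduced a bound twice as large for the mean of a random vector in any norm [2, Theorem 4.1].

They ask whether the complexity term is necessary [2, Remark 2]. They also argue that the two contamination models are about equally hard when $P$ is unknown, because the known lower bounds use Huber contamination [2, §1.3]. Those lower bounds concern only the moment terms.

### 1.2 This work

**Uniform mean estimation.** Theorem 3.1 gives the best coefficient of $\mathsf{Emp}_n$ in any bound of the form (1) that holds for all countable classes and large $n$. In the adversarial model it is $1/(1-2\varepsilon)$, and trimmed means approach it. So the blow-up of (1) at $\varepsilon=1/2$ is necessary.

In Huber's model the coefficient is the same up to $\varepsilon_*=2\sqrt7-5$. It is strictly smaller beyond that point and never exceeds $3.4$. Approaching it there requires an estimator of $Pf$ that looks at other functions in the class.

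**Vector mean estimation.** Theorem 4.1 gives finite-dimensional normed spaces in which no estimator with confidence $1-\alpha$, for $\alpha\le1/100$, achieves the coefficient $2-8\sqrt\alpha$. This holds for clean data, where the individual linear functionals can be estimated with a coefficient arbitrarily close to $1$.

### 1.3 More background

Uniform mean estimation was posed by Minsker [3]. Related bounds for vectors appear in [4, 5, 6]. Bartl and Mendelson [7] replace $\mathsf{Emp}_n$ by a Gaussian quantity, given norm equivalence and approximate knowledge of $L^2(P)$ distances. We make neither assumption.

Sharp constants have mostly been studied on the line [8, 9] and in Euclidean space. Lee and Valiant [10] obtain the constant $1+o(1)$ on the dimension term in very high Euclidean dimension, without contamination. Gupta, Hopkins and Price [11] study the loss from assembling one-dimensional estimates into a Euclidean vector. They show that it is necessary for the contamination term and can be reduced for the confidence term. Theorem 4.1 answers the analogous question for the complexity term in general norms. A gap of similar flavour separates proper from improper density estimation [12].

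The closest work near $\varepsilon=1/2$ concerns the adversarial model. Chen, Sridharan and Steurer [13] obtain the optimal order of the contamination term efficiently. Peng and Neykov [14] find the Gaussian minimax risk up to constants and show that the effective sample size is $(1-2\varepsilon)n$. Our adversarial lower bound, which is the easy one, is in the same spirit.

The two models are equivalent up to a change in sample size that is polynomial in $n$ and in the logarithm of the domain size [15]. They have been separated for Gaussian mean testing [16] and for distribution learning [17]. We know of no earlier determination of either constant in Theorem 3.1.

Several ingredients of our proofs are borrowed. Comparing two explanations of the data on their overlap is the resilience argument of [18]. Lemma 5.1 uses the leave-one-out device familiar from support vector bounds. The lower bounds use mixtures with matching marginals, an instance of the method of fuzzy hypotheses [19]. Appendix A follows the scheme of list decoding followed by selection [20].

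### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 state and discuss the results for function classes and for vectors. Section 5 contains the main proofs, and Appendix A proves a complementary bound.

## 2 Notation and terminology

### 2.1 Basics

We write $[n]=\{1,\dots,n\}$, and $\#S$ for the size of a set $S$. For $M\ge0$ let
$$[x]_M:=\min\{\max\{x,0\},M\}.$$
This function of $x$ is nondecreasing, $1$-Lipschitz and subadditive.

### 2.2 Function classes and moments

Throughout, $\mathcal F$ is a countable class of measurable real functions. We consider laws $P$ with $\mathcal F\subset L^1(P)$ and $\mathsf{Emp}_n<\infty$, and set
$$\nu_p:=\sup_{f\in\mathcal F}\|f-Pf\|_{L^p(P)}.$$
Jensen's inequality gives $\nu_1\le n\,\mathsf{Emp}_n<\infty$. None of these quantities changes when $\mathcal F$ is replaced by $\mathcal F\cup(-\mathcal F)$. The *first* element of a countable set with a given property refers to a fixed enumeration.

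### 2.3 Contamination

The observed sample is $Y_1,\dots,Y_n$.

- In the **adversarial model**, it is any random sequence with $\#\{i:Y_i\ne X_i\}\le\varepsilon n$.
- In **Huber's model**, it is i.i.d. from $(1-\varepsilon)P+\varepsilon Q$, with $Q$ arbitrary.

We realize Huber's model by setting $Y_i=X_i$ for $i$ in a random set $I$ of *inliers*. The set $I$ and the remaining observations are independent of $X_1,\dots,X_n$.

## 3 Uniform mean estimation

An estimator is a family $(E_f)_{f\in\mathcal F}$ of measurable functions of the sample. It may depend on $\mathcal F$, $n$, $\varepsilon$ and the confidence level, but not on $P$. We call it *marginal* if each $E_f$ is a function of $f(Y_1),\dots,f(Y_n)$ alone. Trimmed means and medians of means are marginal.

**Problem 1.** Fix a contamination model and a level $\varepsilon$. Call $K>0$ *achievable* if, for each $\alpha\in(0,1)$ and all large $n$, there is $C<\infty$ with the following property. Every class $\mathcal F$ has an estimator such that, for all $P$ and all contaminations,
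$$\mathbb P\Big\{\sup_{f\in\mathcal F}|E_f-Pf|\le K\,\mathsf{Emp}_n+C\nu_2\Big\}\ge1-\alpha.$$
Find the infimum of the achievable values.

The answer involves the numbers
$$\beta_*:=\frac{\sqrt7-1}4,\qquad \kappa:=\frac1{1-\beta_*}=\frac{10+2\sqrt7}9\approx1.699,\qquad \varepsilon_*:=\frac{\beta_*}{1+\beta_*}=2\sqrt7-5.$$
Here $\beta_*$ is the positive root of $8\beta^2+4\beta=3$.

**Theorem 3.1.** *Let $0<\varepsilon<1/2$. The answers to Problem 1 in the adversarial model and in Huber's model are, respectively,*
$$K_{\rm adv}(\varepsilon)=\frac1{1-2\varepsilon},\qquad K_{\rm Hub}(\varepsilon)=\min\Big\{\frac1{1-2\varepsilon},\frac{\kappa}{1-\varepsilon}\Big\}.$$
*They coincide if and only if $\varepsilon\le\varepsilon_*$. If only marginal estimators are allowed, the answer is $1/(1-2\varepsilon)$ in both models.*

This follows from the next two theorems, in which $K_{\rm adv}$ and $K_{\rm Hub}$ stand for the displayed formulas.

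**Theorem 3.2** (Upper bounds; proof in §§5.1–5.2). *Let $0\le\varepsilon<1/2$ and $\eta>0$. There is $C=C(\varepsilon,\eta)$ such that, for every $n$, $\mathcal F$ and $P$, each of the following bounds holds with probability at least $1-Ce^{-n/C}$.*

*(a) In either model, for a suitable $k=k(n,\varepsilon,\eta)$,*
$$\sup_f|\widehat T_{n,k}(f)-Pf|\le(K_{\rm adv}(\varepsilon)+\eta)(\mathsf{Emp}_n+\nu_1).$$

*(b) In Huber's model, for an estimator that depends only on $\mathcal F,n,\varepsilon,\eta$,*
$$\sup_f|E_f-Pf|\le(K_{\rm Hub}(\varepsilon)+\eta)\,\mathsf{Emp}_n+C\nu_1 .$$

These bounds need no second moments and no knowledge of $\mathsf{Emp}_n$ or $\nu_1$. For $\varepsilon>0$ we have $\nu_1\le\varepsilon^{-1}\inf_{p\ge1}\nu_p\varepsilon^{1-1/p}$. The remainder is therefore at most a multiple, depending on $\varepsilon$ and $\eta$, of the contamination term in [2].

**Theorem 3.3** (Lower bounds; proof in §5.4). *Let $0<\varepsilon<1/2$ and $K>0$. Consider one of three situations:*

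- *(a) the adversarial model, arbitrary estimators, and $K<K_{\rm adv}(\varepsilon)$;*
- *(b) Huber's model, arbitrary estimators, and $K<K_{\rm Hub}(\varepsilon)$;*
- *(c) Huber's model, marginal estimators, and $K<K_{\rm adv}(\varepsilon)$.*

*For all large $n$ and every $C<\infty$ there is $N$ such that the following holds for the class of coordinate functions on $[-1,1]^N$. For each estimator, there are a law $P$ and a contamination with*
$$\mathbb P\Big\{\sup_f|E_f-Pf|>K\,\mathsf{Emp}_n+C\nu_2\Big\}\ge\frac13 .$$

The gain in Huber's model has a simple source. A function selected by looking at part of the sample behaves typically on the remaining inliers. Two competing explanations of the data must therefore agree on every function that can be selected while ignoring a small piece of their overlap. This constraint begins to help when each explanation has a fraction $\beta_*$ of its inliers outside the overlap. The lower bound shows that no other constraint improves the coefficient.

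The constant $C$ in Theorem 3.2(b) is very large. The next result shows that the gap near $\varepsilon=1/2$ does not depend on this.

**Proposition 3.4** (Proof in Appendix A). *There is a universal $C$ such that every class $\mathcal F$ has an estimator with the following property. In Huber's model with any $\varepsilon<1/2$, with probability at least $1-Ce^{-(1-2\varepsilon)^2n/C}$,*
$$\sup_f|E_f-Pf|\le C\Big(\mathsf{Emp}_n+\inf_{p\ge1}\frac{\nu_p}{(1-2\varepsilon)^{1/p}}\Big).$$

For a Gaussian with identity covariance in $\mathbb R^d$, the dimension term here is $\sqrt{d/n}$. The corresponding term in the adversarial root mean squared risk is $\sqrt{d/((1-2\varepsilon)n)}$ [14].

**Remark 1.** Theorem 3.1 is a worst-case statement over classes. It does not say that $\mathsf{Emp}_n$ is the right complexity for each individual class. The dimension $N$ in our examples is very large compared with $n$, and the estimator in Theorem 3.2(b) is not computationally efficient.

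## 4 Vector mean estimation

Let $P$ be a law with mean $\mu_P$ on a finite-dimensional normed space. Take $\mathcal F$ to be a countable dense subset of the dual unit ball. Then $\mathsf{Emp}_n=\mathbb E\|\frac1n\sum_iX_i-\mu_P\|$.

**Problem 2.** Answer Problem 1 over all such spaces, when the estimator is a vector $\widehat\mu$ in the space and the error is $\|\widehat\mu-\mu_P\|$.

The estimator of [2] minimizes $\sup_f|\widehat T_{n,k}(f)-f(\mu)|$ over $\mu$. By the triangle inequality, its error is at most twice that of the trimmed means. Theorem 3.2(a) thus bounds the answer by $2/(1-2\varepsilon)$. No other construction avoids the factor $2$.

**Theorem 4.1** (Proof in §5.5). *Let $0<\alpha\le1/100$, $n\ge\alpha^{-1/2}$ and $C<\infty$. There is a finite-dimensional normed space in which, for every estimator $\widehat\mu$ based on $n$ uncontaminated observations, some finitely supported $P$ satisfies*
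$$\mathbb P\big\{\|\widehat\mu-\mu_P\|>(2-8\sqrt\alpha)\,\mathsf{Emp}_n+C\nu_2\big\}>\alpha .$$

In either model, the answer to Problem 2 therefore lies between $2$ and $2/(1-2\varepsilon)$. It equals $2$ at $\varepsilon=0$. We do not determine it exactly for $\varepsilon>0$.

## 5 Proofs

### 5.1 Truncated positive parts

Symmetrization and contraction lose constant factors, so we replace them by the following inequality.

**Lemma 5.1.** $\displaystyle\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n(f(X_i)-Pf)_+\le\mathsf{Emp}_n+\frac{\nu_1}2 .$

*Proof.* We may assume that the functions are centered and, by monotone convergence, that $\mathcal F$ is finite. Let $g$ be the first maximizer of $\sum_if(X_i)_+$, and let $g_j$ be the first maximizer of $\sum_{i\ne j}f(X_i)_+$.

If $g(X_j)\le0$, deleting the $j$-th term preserves the score of $g$ and raises no other score, so $g_j=g$. Hence $g(X_j)_-\le g_j(X_j)_-$ in all cases. As $g_j$ is independent of $X_j$, we have $\mathbb E\,g_j(X_j)_-\le\nu_1/2$. Now take expectations in
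$$\sum_ig(X_i)_+=\sum_ig(X_i)+\sum_ig(X_i)_- .\qquad\square$$

**Lemma 5.2.** *Let $r>\mathsf{Emp}_n+\nu_1$ and $0<\delta<1$. With probability at least $1-e^{-2\delta^4n}$, for all $f\in\mathcal F$, all $M>0$ and both signs,*
$$\frac1n\sum_{i=1}^n[\pm(f(X_i)-Pf)]_M\le(1+\delta)\max\{r,\delta M\}.\tag{2}$$
*On this event, for each $f$ and each sign, at most $2\delta n$ indices satisfy $\pm(f(X_i)-Pf)\ge r/\delta$.*

*Proof.* Let $M_0=r/\delta$, and let $Z$ be the supremum of the left side of (2) over $f$ and the sign, at $M=M_0$. Lemma 5.1 gives $\mathbb EZ\le r$. Changing one observation changes $Z$ by at most $M_0/n$. The bounded differences inequality [21, Theorem 6.2] therefore gives $\mathbb P\{Z>\mathbb EZ+x\}\le e^{-2nx^2/M_0^2}$. Take $x=\delta r$.

The other values of $M$ follow from $[x]_M\le\max\{1,M/M_0\}[x]_{M_0}$. The last assertion follows from $Z\le2\delta M_0$. $\square$

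*Proof of Theorem 3.2(a).* Consider the adversarial model. Take $\delta$ with $\varepsilon+2\delta<1/2$ and put $k=\lfloor\varepsilon n\rfloor+\lfloor2\delta n\rfloor$. For $k<i\le n-k$, the observed value of $f$ of rank $i$ is at most the clean value of rank $i+\lfloor\varepsilon n\rfloor\le n-\lfloor2\delta n\rfloor$. On the event of Lemma 5.2, this clean value is below $Pf+M_0$. Thus
$$\widehat T_{n,k}(f)-Pf\le\frac1{n-2k}\sum_{i=1}^n[f(X_i)-Pf]_{M_0}\le\frac{(1+\delta)r}{1-2\varepsilon-4\delta}.$$
The lower deviation is symmetric. Choose $\delta$ small and let $r\downarrow\mathsf{Emp}_n+\nu_1$.

In Huber's model there are at most $(\varepsilon+\delta)n$ outliers with probability at least $1-e^{-2\delta^2n}$. The same argument applies with $\varepsilon+\delta$ in place of $\varepsilon$. $\square$

### 5.2 The upper bound in Huber's model

We prove Theorem 3.2(b). Assume $\mathcal F=-\mathcal F$. Let $\delta>0$ be small in terms of $\varepsilon$ and $\eta$. By enlarging $C$ we may assume $n\ge2/\delta$. Put $s=\lceil(1-\varepsilon-\delta)n\rceil$, so that $2s-n\ge(1-2\varepsilon)n/2$ and $\delta s\ge1$. For $S\subset[n]$ write
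$$|S|:=\frac{\#S}s,\qquad\langle u\rangle_S:=\frac1s\sum_{i\in S}u(Y_i).$$

**First step: plausible explanations.**

For disjoint nonempty $T,W\subset[n]$ and $M\in2^{\mathbb Z}$, define
$$\Gamma_M(T,W):=\sup_{h\in\mathcal F,\ v\in\mathbb Q}\left\{\frac{\langle[h-v]_M\rangle_W}{|W|}-\frac{\langle[h-v]_M\rangle_T}{|T|}\right\}\le M.$$
Allowing real $v$ does not change the supremum. Let $h_{M,T,W}$ be the function in the first pair $(h,v)$ that comes within $\delta M$ of it. This function depends only on the observations indexed by $T\cup W$.

Call $t\in\mathbb Q$ an *$(S,\rho,M)$-center* of $f$ if $\langle[\pm(f-t)]_M\rangle_S\le\rho+5\delta M$ for both signs.

Let $\#S=s$, $t\in\mathbb Q$ and $\rho\in\mathbb Q_{>0}$. The triple $(S,t,\rho)$ is *plausible for $f$* if the following hold for all $M\in2^{\mathbb Z}$ with $M\ge\rho$ and all disjoint nonempty $T,W\subset[n]$.

- **(P1)** $t$ is an $(S,\rho,M)$-center of $f$.
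- **(P2)** If $T\subset S$, then $\langle[\pm(f-t)]_M\rangle_W/|W|\le\Gamma_M(T,W)+5\delta M/|T|$ for both signs.
- **(P3)** The function $h=h_{M,T,W}$ has an $(S,\rho,M)$-center $m$ with $\langle[\,|h-m|\,]_M\rangle_{S\setminus(T\cup W)}\le5\delta M$.

These conditions involve only the data. All quantifiers are countable, so they define measurable events.

**Second step: the truth is plausible.**

**Lemma 5.3.** *Let $C_0=\delta^{-1}12^{2/\delta}$, let $r>\mathsf{Emp}_n+C_0\nu_1$ be rational, and put $\rho=nr/s$. With probability at least $1-e^{-2\delta^2n}-e^{-2\delta^4n}-2^{1-n}$, every $f\in\mathcal F$ has a plausible triple $(S,t,\rho)$ with $|t-Pf|\le\delta\rho$.*

*Proof.* By Hoeffding's inequality, $\#I\ge s$ except with probability $e^{-2\delta^2n}$. Condition on such an $I$ and on the outliers. Let $S$ consist of the first $s$ inliers.

Suppose that $J\subset S$ and that a random $g\in\mathcal F$ is independent of $(X_i)_{i\in J}$. The inequality
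$$\langle[\,|g-Pg|\,]_M\rangle_J\le2\delta M\tag{3}$$
can fail only if more than $\delta s$ indices in $J$ have $|g(X_i)-Pg|>\delta M$. For $M\ge\rho$, Markov's inequality and a union bound show that this has probability at most $2^n(\nu_1/(\delta M))^{\delta s}$.

We require (3) for two kinds of pairs:

- $g=h_{M,T,W}$ and $J=S\setminus(T\cup W)$;
- $g=g_{M,W}$ and $J=S\setminus W$, where $g_{M,W}$ is the first function that maximizes $\langle[g-Pg]_M\rangle_W/|W|$ to within $\delta M$.

There are at most $3^n$ pairs for each $M$. Summing over dyadic $M\ge\rho$, the probability of any failure is at most
$$2\cdot6^n\Big(\frac{\nu_1}{\delta\rho}\Big)^{\delta n/2}\le2^{1-n}.$$

Assume that no failure occurs and that (2) holds. Let $M\ge\rho$. Since $\rho\ge r$ and $n/s\le2$, inequality (2) gives $\langle[\pm(f-Pf)]_M\rangle_S\le\rho+4\delta M$. So for every $f$, any rational $t$ within $\delta\rho$ of $Pf$ is an $(S,\rho,M)$-center. This proves (P1) and, together with (3), it proves (P3).

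For (P2), take $g=g_{M,W}$ and note that $T\subset S\setminus W$. Then
$$\frac{\langle[\pm(f-t)]_M\rangle_W}{|W|}\le2\delta M+\frac{\langle[g-Pg]_M\rangle_W}{|W|}\le2\delta M+\Gamma_M(T,W)+\frac{2\delta M}{|T|}.$$
This suffices because $|T|\le1$. $\square$

**Third step: two plausible explanations are close.**

**Lemma 5.4.** *Let $L=\min\{s/(2s-n),\kappa\}$. There is an absolute constant $c$ such that, if $\delta$ is small enough in terms of $\varepsilon$, any two triples $(S,t,\rho)$ and $(S',t',\rho')$ plausible for the same $f$ satisfy*
$$|t-t'|\le(L+c\sqrt\delta)(\rho+\rho').$$

*Proof.* All implied constants in this proof are absolute. Assume $t'>t$. Put $R=\rho+\rho'$, choose a dyadic $M\in[2R,4R)$, and let $D=\min\{t'-t,M\}$. It suffices to prove $D\le(L+O(\sqrt\delta))R$. Since $L\le\kappa<2$, this forces $D<M$ and hence $D=t'-t$.

Let $u=[f-t]_D$ and $u'=D-u$. Then $0\le u\le[f-t]_M$ and $0\le u'\le[t'-f]_M$. Set
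$$A=S\setminus S',\qquad B=S'\setminus S,\qquad\beta=|A|=|B|.$$
The overlap has $|S\cap S'|=1-\beta\ge(2s-n)/s$. Adding (P1) for the two triples gives
$$\langle u\rangle_A+\langle u'\rangle_B+(1-\beta)D\le(1+O(\delta))R.\tag{4}$$
If $\beta\le\beta_*$, then $1/(1-\beta)\le L$, and (4) finishes the proof.

Suppose $\beta>\beta_*$, which implies $L=\kappa$. Put $\lambda=\min\{1/2,1-\beta\}$, so $\lambda\ge(1-2\varepsilon)/2$. Partition $S\cap S'$ into $J_0,J_1,J_2$ with
$$\#J_0=\lceil\sqrt\delta\,s\rceil,\qquad\#(J_0\cup J_1)=\lfloor\lambda s\rfloor .$$
Let $T=A\cup J_1\subset S$ and $W=B\cup J_2\subset S'$. Both $|T|$ and $|W|$ lie in $[\beta_*,1]$, and
$$\frac{|W|}{|T|}=\frac{1-\lambda}{\beta+\lambda}+O(\sqrt\delta).$$

Let $h=h_{M,T,W}$, and let $m,m'$ be its centers given by (P3) for the two triples. The set $J_0$ lies in $S\cap S'$ and avoids $T\cup W$. Subadditivity and (P3) give $|J_0|\,[m'-m]_M\le10\delta M$, so $[m'-m]_M\le10\sqrt\delta M$.

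For all real $x,y,v$, subadditivity also gives
$$[x-v]_M-[y-v]_M\le[x-m']_M+[m'-m]_M+[m-y]_M .$$
Average $x$ over the values of $h$ on $W$, and $y$ over its values on $T$. As $m'$ is a center on $S'$ and $m$ is a center on $S$, we obtain
$$\Gamma_M(T,W)\le\frac{\rho'}{|W|}+\frac{\rho}{|T|}+O(\sqrt\delta R).$$
Now (P2) for the first triple yields
$$\langle u\rangle_{B\cup J_2}\le\rho'+\frac{1-\lambda}{\beta+\lambda}\,\rho+O(\sqrt\delta R).\tag{5}$$
Exchange the triples, take $T=B\cup J_1$ and $W=A\cup J_2$, and use the other sign in (P2). This yields
$$\langle u'\rangle_{A\cup J_2}\le\rho+\frac{1-\lambda}{\beta+\lambda}\,\rho'+O(\sqrt\delta R).\tag{6}$$

Add (4), (5) and (6). Since $u+u'=D$ and $|J_2|\ge1-\beta-\lambda$,
$$(2-\lambda)D\le\Big(2+\frac{1-\lambda}{\beta+\lambda}+O(\sqrt\delta)\Big)R .$$
If $\beta\le1/2$, the resulting bound on $D/R$ is, up to $O(\sqrt\delta)$,
$$\frac23\Big(2+\frac1{1+2\beta}\Big)\le\frac23\Big(2+\frac1{1+2\beta_*}\Big)=\kappa .$$
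If $\beta>1/2$, it is $(2+\beta)/(1+\beta)\le5/3<\kappa$. $\square$

**Final step: the estimator.**

Put $L'=L+c\sqrt\delta$ and define
$$E_f:=\sup\{t-L'\rho:\ (S,t,\rho)\text{ is plausible for }f\},$$
with $E_f=0$ if there is no plausible triple. This is a countable supremum, so it is measurable. By Lemma 5.4, $|E_f-t|\le L'\rho$ for every plausible triple. On the event of Lemma 5.3 we therefore have $\sup_f|E_f-Pf|\le(L'+\delta)\,nr/s$. Finally,
$$\frac{nL}s\le\min\Big\{\frac1{1-2\varepsilon-2\delta},\frac\kappa{1-\varepsilon-\delta}\Big\}.$$
Choose $\delta$ small and let $r\downarrow\mathsf{Emp}_n+C_0\nu_1$. $\square$

### 5.3 Hard instances and a matching lemma

All our examples have a common form. Let $H$ be a finite-dimensional normed space, and give $H^N$ the norm $\max_j\|x_j\|$. Let $U$ be a random element of a finite set $\mathcal U$. Functions $\omega_1,\dots,\omega_N:\mathcal U\to H$, called *columns*, define $P$ as the law of
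$$(\omega_1(U),\dots,\omega_N(U)).$$
We write $U_1,\dots,U_n$ for the latent variables behind the observations. When $H=\mathbb R$, the class $\mathcal F$ consists of the coordinates.

The *load* of a finite family $y=(y_i)$ about $z\in H$ is
$$\operatorname{load}(y;z):=\max_J\Big\|\sum_{i\in J}(y_i-z)\Big\|,$$
where $J$ runs over all subsets of indices. For real values, this is the larger of $\sum_i(y_i-z)_+$ and $\sum_i(y_i-z)_-$.

Suppose the atoms of $U$ have mass at most $1/q$. Suppose also that, on the support of $U$, each $\omega_j$ equals a *default* $z_j$ outside at most $w$ points, and that all values and defaults have norm at most $w$. As $q\to\infty$ with $n,w$ fixed, uniformly in $N$ and in the columns,
$$\max_j\|\mathbb E\,\omega_j(U)-z_j\|=o(1),\qquad\nu_2=o(1),\tag{7}$$
$$\mathsf{Emp}_n\le\frac1n\,\mathbb E\max_j\operatorname{load}\big(\omega_j|_{\{U_1,\dots,U_n\}};z_j\big)+o(1).\tag{8}$$
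Indeed, a column leaves its default with probability at most $w/q$, and each functional in the dual ball is a convex combination of norm-one functionals of single columns. This gives (7). For (8), note also that the $U_i$ are distinct except with probability at most $n^2/q$.

We will split $\mathcal U$ into classes $\mathcal U_\ell$ of size $q$, indexed by *labels* $\ell$. Let $G$ be the group of permutations of $\mathcal U$ that preserve labels. Fix a *window* $V\subset\mathcal U$ and put $V_\ell=V\cap\mathcal U_\ell$. For a measure $\pi$ on columns, $\pi|_V$ is its image under restriction to $V$.

For $y\in H^V$ and $z\in H$, consider the column that equals $y$ on $V$ and $z$ elsewhere. Let $\pi_{y,z}$ be the uniform law on its $G$-orbit. Write $y'\preceq_zy$ if $y'$ arises from $y$ by replacing some entries with $z$. This operation does not increase the load about $z$. Let $\sigma_y$ be the uniform law on the label-preserving rearrangements of $y$.

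**Lemma 5.5** (Matching lemma). *The measure $\sigma_y$ is a real linear combination of the measures $\pi_{y',z}|_V$ with $y'\preceq_zy$.*

*Proof.* The law $\pi_{y,z}|_V$ is invariant under label-preserving permutations of $V$. Up to such a permutation, every pattern in its support is some $y'\preceq_zy$. So it is a mixture of the $\sigma_{y'}$ with $y'\preceq_zy$, and $\sigma_y$ has positive weight. Each $y'\ne y$ here has fewer entries different from $z$. Solve for $\sigma_y$ and use induction on the number of such entries. $\square$

The lemma lets us hide a harmful column among harmless ones, provided every pattern it can show in the window has small load about some default.

### 5.4 Lower bounds for uniform mean estimation

We prove Theorem 3.3. In each part we construct a random instance with three properties:

- $\nu_2=o(1)$ and $\mathsf{Emp}_n\le b/n+o(1)$ for every realization, as $q\to\infty$;
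- the integer $b=b(n)$ is such that $n/b$ tends to the claimed constant;
- any estimator has error at least $1-o(1)$ with probability at least $1/3$.

We choose $n$, then $q$, then $N$ large. Some realization of the instance then proves the theorem.

*Proof of (a).* Let $k=\lfloor\varepsilon n\rfloor$ and $b=n-2k$. Let $U$ be uniform on $[q]$. For each $b$-element set $J\subset[q]$, take a column $\omega_J(u)=\theta_J\mathbf 1\{u\notin J\}$, where the $\theta_J$ are independent uniform signs. Its default is $\theta_J$ and its load is $b$, so (7) and (8) apply.

Suppose the $U_i$ are distinct, and let $J=\{U_1,\dots,U_b\}$. In column $J$ the clean sample shows $b$ zeros followed by $2k$ copies of $\theta_J$. By changing $k$ observations, the adversary makes this column show $b$ zeros, then $k$ ones, then $k$ minus ones. Given the $U_i$, the data are now independent of $\theta_J$. The error in column $J$ is at least $1-o(1)$ with conditional probability at least $1/2$. $\square$

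*Proof of (b).* Let $\beta=\min\{\beta_*,\varepsilon/(1-\varepsilon)\}$, so that $(1-\varepsilon)(1-\beta)=1/K_{\rm Hub}(\varepsilon)$.

**First step: the sampling scheme.**

Each observation independently receives label $\mathsf A$, $\mathsf B$ or $\mathsf O$ with probabilities
$$(1-\varepsilon)\beta,\qquad(1-\varepsilon)\beta,\qquad(1-\varepsilon)(1-\beta).$$
With the remaining probability $\varepsilon-(1-\varepsilon)\beta\ge0$ it is the zero vector. An observation with label $\ell$ is $(\omega_j(U_i))_{j\le N}$, with $U_i$ uniform on $\mathcal U_\ell$.

We consider two hypotheses. Under hypothesis $-$, the inliers have labels $\mathsf A$ and $\mathsf O$. Under hypothesis $+$, they have labels $\mathsf B$ and $\mathsf O$. In both cases the inliers have probability $1-\varepsilon$ and $P$ is their law. For fixed columns, both are instances of Huber's model.

Take a window with $\#V_{\mathsf A}=\#V_{\mathsf B}=a$ and $\#V_{\mathsf O}=b$, where
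$$a=\lceil(1-\varepsilon)\beta n+n^{2/3}\rceil,\qquad b=\lceil a(1-\beta)/\beta\rceil .$$
Then $a/(a+b)\le\beta_*$ and $n/b\to K_{\rm Hub}(\varepsilon)$. Let $\mathcal E$ be the event that the latent variables are distinct and that each label $\ell$ occurs at most $\#V_\ell$ times. Each window size exceeds the expected count by at least $n^{2/3}$. So $\mathbb P(\mathcal E)\ge0.9$ for large $n$ and then large $q$.

**Second step: planted and neutral columns.**

Let $\pi^-$ be uniform on the $G$-orbit of the column that is $+1$ on $\mathcal U_{\mathsf B}$, $0$ on $V_{\mathsf O}$, and $-1$ elsewhere. On the inliers of hypothesis $-$, such a column has default $-1$ and load $b$. Define $\pi^+$ by exchanging $\mathsf A$ with $\mathsf B$ and reversing signs. We call these columns *planted*.

Call $(y,z)\in[-1,1]^V\times[-1,1]$ *neutral* if $y$ has load at most $b$ about $z$ on $V_{\mathsf A}\cup V_{\mathsf O}$ and also on $V_{\mathsf B}\cup V_{\mathsf O}$. If $(y,z)$ is neutral and $y'\preceq_zy$, then $(y',z)$ is neutral.

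We claim that every pattern $y$ in the support of $\pi^-|_V$ belongs to a neutral pair. Such a pattern is $-1$ on $V_{\mathsf A}$ and $+1$ on $V_{\mathsf B}$. On $V_{\mathsf O}$ it has $l$ entries equal to $-1$ and $b-l$ zeros, for some $0\le l\le b$. Its total deviations from $z=-\zeta$, for $\zeta\in[0,1]$, are:

| | negative | positive |
|---|---|---|
| on $V_{\mathsf A}\cup V_{\mathsf O}$ | $(a+l)(1-\zeta)$ | $(b-l)\zeta$ |
| on $V_{\mathsf B}\cup V_{\mathsf O}$ | $l(1-\zeta)$ | $a+(a+b-l)\zeta$ |

All four are at most $b$ when
$$1-\frac b{a+l}\le\zeta\le\frac{b-a}{a+b-l}.$$
The left endpoint is at most $1$ and the right endpoint is nonnegative. So it suffices to show that the interval is nonempty. With $x=a/(a+b)$, the Cauchy–Schwarz inequality gives
$$\frac b{a+l}+\frac{b-a}{a+b-l}\ge\frac{(\sqrt b+\sqrt{b-a})^2}{2a+b}=\frac{(\sqrt{1-x}+\sqrt{1-2x})^2}{1+x}.$$
The last expression decreases in $x$ and equals $1$ at $x=\beta_*$. Since $x\le\beta_*$, the claim follows. By symmetry it also holds for $\pi^+$.

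**Third step: two priors that agree on the window.**

Both $\pi^-|_V$ and $\pi^+|_V$ are mixtures of measures $\sigma_y$. The claim and Lemma 5.5 therefore give a finite expansion over neutral pairs,
$$\pi^-|_V-\pi^+|_V=\sum c_{y,z}\,\pi_{y,z}|_V .$$
The positive measures
$$\pi^-+\sum(c_{y,z})_-\,\pi_{y,z}\qquad\text{and}\qquad\pi^++\sum(c_{y,z})_+\,\pi_{y,z}$$
thus have the same image on $V$, and in particular the same mass. Normalize them to $G$-invariant probability measures $\Pi^-$ and $\Pi^+$.

Under hypothesis $\pm$, draw the columns independently from $\Pi^\pm$. Each column has load at most $b$ on the inliers of that hypothesis. By (7) and (8), $\nu_2=o(1)$ and $\mathsf{Emp}_n\le b/n+o(1)$.

**Final step: every estimator fails.**

Choose the hypothesis by a fair coin. Condition on labels and latent variables in $\mathcal E$. By $G$-invariance we may assume that all the latent variables lie in $V$. Condition also on the restrictions $\omega_j|_V$. They determine the data, and they are independent of the coin.

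Let $y^*$ be the pattern equal to $-1,0,+1$ on $V_{\mathsf A},V_{\mathsf O},V_{\mathsf B}$ respectively, and let $\mathcal J=\{j:\omega_j|_V=y^*\}$. Both $\pi^-|_V$ and $\pi^+|_V$ give positive mass to $y^*$. Hence $\#\mathcal J\to\infty$ in probability as $N\to\infty$. Moreover, under either hypothesis the columns in $\mathcal J$ are conditionally independent, and each is planted with a positive probability that does not depend on $N$.

At least half of the estimates $(E_j)_{j\in\mathcal J}$ are nonnegative, or at least half are nonpositive. Consider the first case; the second is symmetric. The hypothesis is $-$ with probability $1/2$. If it is, then with probability tending to one some nonnegative estimate belongs to a planted column, whose mean is $-1+o(1)$. So for large $N$ the error is at least $1-o(1)$ with probability at least $0.4$. $\square$

*Proof of (c).* Use the same sampling scheme with $\beta=\varepsilon/(1-\varepsilon)$ and $\#V_{\mathsf O}=b=\lceil(1-2\varepsilon)n+n^{2/3}\rceil$. Under hypothesis $\pm$, draw all columns independently from $\pi^\pm$. Again $\nu_2=o(1)$ and $\mathsf{Emp}_n\le b/n+o(1)$.

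With probability at least $0.9$, the latent variables are distinct and at most $b$ of them have label $\mathsf O$. Condition on such values. Let $v_i=-1,0,+1$ according as observation $i$ has label $\mathsf A,\mathsf O,\mathsf B$. Under either hypothesis, each column independently shows $v$ with a positive probability that does not depend on $N$.

A marginal estimator returns a fixed number $E_j(v)$ whenever column $j$ shows $v$. At least half of these $N$ numbers are nonnegative, or at least half are nonpositive. Conclude as in (b). $\square$

### 5.5 The lower bound for vectors

We prove Theorem 4.1. Put $\tau=2\sqrt\alpha\le1/5$.

**First step: the geometry.**

Let $H=\{h\in\mathbb R^n:\sum_ah(a)=0\}$ with the maximum norm. For $a\in[n]$ put
$$v_a=e_a-\tfrac1n\mathbf 1,\qquad x_a=-\tfrac n2v_a,\qquad\text{and let }x=(x_1,\dots,x_n).$$
Thus $x_a$ has $a$-th coordinate $-(n-1)/2$, and its other coordinates are $1/2$. We need four facts.

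1. If $y\preceq_{v_a}x$, then $\operatorname{load}(y;v_a/2)\le n/2$.
2. $\operatorname{load}((x_i)_{i\ne a};v_a)\le n/2$.
3. $\operatorname{load}(x;v_a)\le n$.
4. For each $h\in H$, at most $(1-\tau)n+1$ indices $a$ satisfy $\|h-v_a\|<1-\tau$.

Loads can be checked coordinate by coordinate. For fact 1, the deviations in coordinate $a$ lie in $[0,1/2]$, apart from at most one equal to $-\frac n2+\frac1{2n}$. In any other coordinate, at most $n-1$ deviations equal $\frac12+\frac1{2n}$, at most one equals $-\frac{n-1}2+\frac1{2n}$, and the rest equal $-\frac1{2n}$.

For fact 2, coordinate $a$ has $n-1$ deviations equal to $-\frac12+\frac1n$. Any other coordinate has $n-2$ equal to $\frac12+\frac1n$ and one equal to $-\frac{n-1}2+\frac1n$. Fact 3 follows from fact 1 and $\|v_a\|\le1$.

For fact 4, suppose there are $k\ge1$ such indices. At each of them $h(a)>\tau-\frac1n$. Every other coordinate of $h$ exceeds $-(1-\tau)-\frac1n$. Summing the coordinates gives $0>k-1-(1-\tau)n$.

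**Second step: a prior that hides a rare observation.**

Use two labels, *rare* and *common*. The variable $U$ is rare with probability $\tau/n$ and is uniform given its label. The window has one rare point and $n-1$ common points.

Let $x^{(a)}$ be an arrangement of $x$ on the window that puts $x_a$ at the rare point, and let $\pi^a=\pi_{x^{(a)},v_a}$. By fact 1, each pattern in the support of $\pi^a|_V$ has load at most $n/2$ about $v_a/2$. Lemma 5.5 then gives
$$\sum_{a}\pi^a|_V=\xi|_V,$$
where $\xi$ is a finite linear combination of laws $\pi_{y,z}$ with $\operatorname{load}(y;z)\le n/2$. The values and defaults involved have norm at most $n$.

Take the columns in the supports of these laws $\pi_{y,z}$ and compose them with all permutations of $\mathcal U$, including those that mix labels. Let $\Pi_0$ be uniform on the resulting finite set. For small $\theta>0$ we have $\Pi_0-\theta\xi\ge0$, so
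$$\Pi:=\Pi_0+\theta\Big(\sum_a\pi^a-\xi\Big)$$
is a $G$-invariant probability measure with $\Pi\ge\theta\pi^a$ for all $a$. Its image $\Pi|_V=\Pi_0|_V$ is invariant under *all* permutations of the window.

Draw the $N$ columns independently from $\Pi$. With probability at least $1-\tau$ no observation is rare, and then all loads in (8) are at most $n/2$, by fact 2 and the choice of $\Pi_0$. By fact 3 they never exceed $n$. So for every realization of the columns,
$$\mathsf{Emp}_n\le\frac{1+\tau}2+o(1),\qquad\nu_2=o(1).\tag{9}$$

**Final step: every estimator fails.**

Let $\mathcal E$ be the event that the $U_i$ are distinct and exactly one is rare. It has probability at least $\tau(1-\tau)-o(1)$. Given any latent values in $\mathcal E$, the observed columns are i.i.d. with the same exchangeable law $\Pi|_V$. Hence, given $\mathcal E$, the position $a^*$ of the rare observation is uniform on $[n]$ and independent of the data.

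Let $\mathcal J$ be the set of columns whose observed values are $(x_1,\dots,x_n)$, in this order. Then $\#\mathcal J\to\infty$ in probability as $N\to\infty$. Write $\widehat\mu=(\widehat\mu_j)_{j\le N}\in H^N$, and let
$$\mathcal J_a=\{j\in\mathcal J:\|\widehat\mu_j-v_a\|\ge1-\tau\}.$$
Call $a$ *served* if $\#\mathcal J_a<\#\mathcal J/n$. If $\mathcal J\ne\emptyset$, some column of $\mathcal J$ lies outside $\mathcal J_a$ for every served $a$. By fact 4, at most $(1-\tau)n+1$ indices are served. So $a^*$ is not served with conditional probability at least $\tau-1/n$.

Given the latent variables and the data, the columns in $\mathcal J$ are independent. Each lies in the support of $\pi^{a^*}$ with a positive probability that does not depend on $N$, and then its mean is $v_{a^*}+o(1)$. If $a^*$ is not served, some column of $\mathcal J_{a^*}$ is of this kind with probability tending to one.

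Thus the error is at least $1-\tau-o(1)$ with a probability that, as $N$ and then $q$ tend to infinity, has lower limit at least
$$\tau(1-\tau)\Big(\tau-\frac1n\Big)\ge2\sqrt\alpha\cdot\frac45\cdot\sqrt\alpha>\alpha ,$$
uniformly over estimators. On the other hand, (9) gives
$$(2-4\tau)\,\mathsf{Emp}_n+C\nu_2\le1-\tau-2\tau^2+o(1).$$
Choose $q$ large, then $N$ large, and fix a suitable realization of the columns. $\square$

## Appendix A. Proof of Proposition 3.4

We may assume that $n$ exceeds a large absolute constant. Put $\gamma=1-2\varepsilon$, $m=\lfloor n/2\rfloor$ and $l=\lfloor m/100\rfloor$.

**Two candidates.** Consider sets $S\subset[m]$ with $\#S\ge0.45m$. Let $J_S(f)$ be the interval spanned by the values $f(Y_i)$, $i\in S$, after removing $l$ values at each end. Let $\mu_S(f)$ be its midpoint, and let $R(S)$ be the supremum of its length over $f$. If $\#(S\cap S')>4l$, then $J_S(f)$ meets $J_{S'}(f)$ for every $f$.

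Let $S_1$ minimize $R$. Let $S_2$ minimize $R$ among the sets with $\#(S\cap S_1)\le4l$, and take $S_2=S_1$ if there is none.

Fix $r>\mathsf{Emp}_n+\nu_1$ and put $M_0=1000r$. Apply Hoeffding's inequality, and Lemma 5.2 with $\delta=1/1000$. With probability at least $1-Ce^{-n/C}$, the set $S^*=I\cap[m]$ has size at least $0.45m$ and
$$J_{S^*}(f)\subset[Pf-M_0,Pf+M_0]\quad\text{for all }f.$$
If $\#(S^*\cap S_1)>4l$, then $\mu_{S_1}$ has uniform error at most $M_0+R(S_1)/2\le2M_0$. Otherwise $R(S_2)\le R(S^*)$. In that case also $\#(S^*\cap S_2)>4l$, by inclusion–exclusion and $3(0.45)-3(0.04)>1$. So one of the two candidates has uniform error at most $2M_0$. Call it *good*.

**Selection.** Let $\Delta=\sup_f|\mu_{S_1}(f)-\mu_{S_2}(f)|$. If $\Delta<\infty$, take the first $f_0$ at which the candidates differ by at least $\Delta/2$. Output the candidate whose value at $f_0$ is closer to the median of $f_0(Y_{m+1}),\dots,f_0(Y_n)$.

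Fix $p\ge1$ and let $d=\nu_p(4/\gamma)^{1/p}$. Given the first $m$ observations, each remaining value of $f_0$ is farther than $d$ from $Pf_0$ with probability at most $\varepsilon+\gamma/4=1/2-\gamma/4$. So the median is within $d$ of $Pf_0$, except with probability $e^{-\gamma^2n/16}$. If the good candidate is then rejected, we must have $\Delta/2\le2(2M_0+d)$. In either case the error is at most $10M_0+4d$.

If $\Delta=\infty$, let $f_k$ be the first function at which the candidates differ by at least $4^k$. Output $\mu_{S_1}$ if it wins the same comparison at $f_k$ for all large $k$, and output $\mu_{S_2}$ otherwise. By Markov's inequality and the Borel–Cantelli lemma, almost surely $|f_k(X_i)-Pf_k|\le2^k$ for all $i>m$ and all large $k$. Inliers form a majority of these indices except with probability $e^{-\gamma^2n/4}$, and then the good candidate is selected.

The estimator does not depend on $r$ or $p$. Optimizing over them completes the proof. $\square$
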